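# PAC-Bayesian Counterfactual Learning When the Logger Reuses Its Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In PAC-Bayesian counterfactual risk minimization, the prior often generates the log: a hypothesis is drawn from it and chooses the action. This fixes the law of each record, but not how often the hypothesis is redrawn. We determine what that freedom is worth. Consider $K$ actions, $n$ records, and competing posteriors whose Rényi divergence of order $\alpha>1$ from the prior is at most $\ln L$. Up to logarithms, redrawing in every round has minimax expected regret $(KL/n)^{\min\{1-1/\alpha,\,1/2\}}$, whereas reusing the draws gives $(L/n)^{\min\{\alpha-1,\,1/2\}}$. No logger with the same propensities does better, even an adaptive one. The number of actions thus disappears, and the root-$n$ threshold moves from the second moment of the density ratio to its moment of order $3/2$. We also find the rate for every intermediate length of reuse, and give a PAC-Bayesian bound in which propensities are clipped without a corresponding bias.

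**Keywords:** contextual bandits, PAC-Bayes, dependent logging, minimax rates

## 1 Introduction

A recommender system that explores by sampling a model may draw a new one for every user, or keep each one for many users. An individual user is treated identically in both cases, and the expected reward collected is the same. We ask whether the two logs are equally useful for learning, and which schedule of redraws is best.

The question comes from the setting of Wang et al. (2019). Building on London and Sandler (2019) and Seldin et al. (2011), they let the prior induce a time-invariant logging policy and seek bounds that depend weakly on the clipping level. Later work has sharpened such bounds (Sakhi et al., 2023, 2024; Gabbianelli et al., 2024), allowed the logging policy to be updated (Haddouche and Sakhi, 2025), and optimized its propensities (Douglas et al., 2026). Dependence between records usually enters PAC-Bayesian bounds as a cost (Ralaivola et al., 2010). We hold every propensity fixed and optimize only the dependence. The resulting rates are polynomially better than any learner can obtain from independent records.

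## 2 Contextual bandits

Let $\mathcal X$ be a context space and $\mathcal K$ a set of $K\ge2$ actions. An environment $\mathcal D$ generates independent pairs $(x_i,\rho_i)$, each a context and a $[0,1]$-valued reward function. In round $i$, an action $k_i$ is chosen after seeing $x_i$, and only $y_i=\rho_i(x_i,k_i)$ is recorded. A policy $\pi$ has expected reward $G(\pi)$ and risk $R(\pi)=1-G(\pi)$.

Let $\mathcal H$ be a space of hypotheses $h:\mathcal X\to\mathcal K$, with $(h,x)\mapsto h(x)$ measurable. A distribution $\mathbb Q$ on $\mathcal H$ induces the Gibbs policy $\pi_{\mathbb Q}(x,k)=\mathbb Q\{h:h(x)=k\}$. We fix a known prior $\mathbb P$ and set $\pi_0=\pi_{\mathbb P}$.

For $\mathbb Q\ll\mathbb P$, write $q=d\mathbb Q/d\mathbb P$. The Rényi divergence
$$D_\alpha(\mathbb Q\|\mathbb P)=\frac1{\alpha-1}\ln\mathbb E_{\mathbb Q}\,q^{\alpha-1}$$
is nondecreasing in $\alpha$, with $D_1=\mathrm{KL}$ and $D_\infty=\ln\|q\|_\infty$. For $\alpha>1$, put
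$$\theta=\min\{1-1/\alpha,\ 1/2\},\qquad\beta=\min\{\alpha-1,\ 1/2\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\alpha$.

## 3 Off-policy learning

A *logger* chooses $k_i$ using $x_i$, the earlier records and a random seed independent of the environment. A *learner* sees the seed and the $n$ records, and returns any policy $\hat\pi$.

**Assumption 1 (Time-invariance).** In every environment and every round, $\Pr(k_i=k\mid x_i)=\pi_0(x_i,k)$.

This is the assumption of Wang et al. (2019), read as a condition on each round separately. Their concentration arguments use it conditionally on the past, which makes the records independent. Under either reading, a single record has the same law.

A logger has *memory $m$* if the rounds split into fixed blocks of at most $m$ consecutive rounds, with records independent across blocks in every environment. Memory $1$ is independent logging, and memory $n$ is no restriction.

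For $4\le L\le n$, define the minimax regret
$$\mathfrak R_m=\sup_{\mathcal X,\mathcal H,\mathbb P}\ \inf_{\text{logger, learner}}\ \sup_{\mathcal D}\Big\{\mathbb E R(\hat\pi)-\inf_{D_\alpha(\mathbb Q\|\mathbb P)\le\ln L}R(\pi_{\mathbb Q})\Big\},$$
where the logger satisfies Assumption 1 and has memory $m$. The expectation includes the seed.

**Clipping.** Raising small propensities to a level $p$ bounds the second moment of an importance-weighted reward of $h$ by
$$V_p(h)=\mathbb E_x\frac1{\max\{\pi_0(x,h(x)),\,p\}}\le\frac1p .$$
It also introduces a bias, which can be of order $pV_p(h)$.

## 4 PAC-Bayesian learning with reused hypotheses

For independent records, the following bound is representative of the best known guarantees. Sakhi et al. (2024) refine its coverage term.

**Theorem 4.1 (Gabbianelli et al., 2024).** *Under independent logging, for every $\gamma>0$ there is a learner such that, with probability at least $1-\delta$, for all $\mathbb Q$,*
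$$R(\hat\pi)\le R(\pi_{\mathbb Q})+2\gamma\,\mathbb E_{\mathbb Q}V_\gamma(h)+\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(2/\delta)}{\gamma n}.$$

We have bounded the rewards in their coverage term by one. For importance weights with a moment of order $\alpha$, the established rate is $n^{-\theta}$ (Metelli et al., 2021; Behnamnia et al., 2025).

### 4.1 Proposed result

A *schedule* is a nonincreasing function $w:[1,\infty)\to(0,1/e]$ such that $u^2w(u)$ is nondecreasing and $\sum_{j\ge1}w(j)\le1/2$. Write $w_j=w(j)$.

The *reuse logger* draws an independent list $h_1,h_2,\ldots\sim\mathbb P$ once. In each round it follows $h_j$ with probability $w_j$, and follows a fresh draw from $\mathbb P$ with the remaining probability. It satisfies Assumption 1 and never looks at a reward.

For $0<p\le1/e$, let
$$\varepsilon(h,p)=\inf_{\gamma>0}\Big\{\gamma V_{\max\{\gamma,p\}}(h)+\frac{\ln(1/p)}{\gamma n}\Big\}\le\min\Big\{1,\ 2\sqrt{\frac{V_p(h)\ln(1/p)}n}\Big\}.\tag1$$

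**Theorem 4.2 (PAC-Bayesian bound under reuse).** *For every schedule $w$, there is a learner for the reuse logger such that, for all $\mathcal D$ and all $\mathbb Q\ll\mathbb P$,*
$$\mathbb E R(\hat\pi)\le R(\pi_{\mathbb Q})+13\,\mathbb E_{h\sim\mathbb Q}\,\varepsilon\big(h,\,w(1+q(h))\big).$$

**Theorem 4.3 (The value of memory).** *Let $1<\alpha\le\infty$ and $1\le m\le n$, and put*
$$r_m=\Big(\frac Ln\Big)^{\beta}+\frac1{\sqrt m}\min\Big\{1,\frac{KLm}n\Big\}^{\theta}.$$
*Then $r_m/\ln n\lesssim\mathfrak R_m\lesssim r_m\ln n$. In particular, $r_1\asymp\min\{1,KL/n\}^\theta$ and $r_n\asymp(L/n)^\beta$.*

*Moreover, if $K>4n^2$, then $\mathfrak R_1\ge1/512$ for every $\alpha\in[1,\infty]$.*

**Theorem 4.4 (Sharp rates for unrestricted memory).** *With each rate capped at one,*
$$\mathfrak R_n\asymp\begin{cases}\sqrt{L\ln\min\{K,L\}/n}&\text{if }\alpha>3/2,\\[2pt](L\ln n/n)^{\alpha-1}&\text{if }1<\alpha<3/2\text{ and }K\ge n,\\[2pt]\ln L/\ln n&\text{if }\alpha=1.\end{cases}$$

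**Theorem 4.5 (Bounds in probability).** *For each $\delta\in(0,1)$, there are a time-invariant logger and a learner such that, with probability at least $1-\delta$, for all $\mathbb Q\ll\mathbb P$ and all $\alpha>1$,*
$$R(\hat\pi)\le R(\pi_{\mathbb Q})+\Big(\frac{18\,e^{D_\alpha(\mathbb Q\|\mathbb P)}\ln^4(3n/\delta)}n\Big)^{\theta}.$$
*Conversely, there is a two-action problem on which every time-invariant logger and learner have, in some environment, regret $\gtrsim(L/n)^\theta$ against $\{D_\alpha\le\ln L\}$ with probability at least $1/4$.*

### 4.2 Outline of proof

Appendix B contains the full proofs. The exponent $3/2$ can already be seen, informally, with two actions. Suppose the rare action has propensity $p$ and the competitor plays it with probability $t$, so that $q=t/p$.

An independent log contains about $np$ trials of this action. This leaves regret about $t/\sqrt{np}=\sqrt{pq^2/n}$, which involves a second moment.

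A time-invariant logger can instead make $np/t$ trials with probability $t$, and none otherwise. The learner commits to the action when it was tried and looks good. The expected regret is then about $t\sqrt{t/(np)}=pq^{3/2}/\sqrt n$.

A random list makes such a gamble for all competitors at once. For any $\mathbb Q$, the list contains a hypothesis $h_J$ with law exactly $\mathbb Q$, at a position of order $1+q(h_J)$. Given the list, the actions of $h_J$ have propensity at least $w_J$. A pessimistic learner competes with $h_J$ without knowing $J$.

The lower bounds use two facts. Assumption 1 fixes the expected number of trials of every action, even for adaptive loggers. Short memory also prevents the realized number from being much larger.

### 4.3 Discussion

Take the schedule $w(u)=1/(2u(2+\ln u)^2)$, which needs no tuning. The results compare with earlier bounds as follows.

- **The KL bound is retained.** We have $\ln(1/w(u))\le\ln8+2\ln u$, and Jensen's inequality gives $\mathbb E_{\mathbb Q}\ln(1+q)\le\mathrm{KL}+\ln2$. Theorem 4.2 therefore recovers Theorem 4.1 in expectation, up to a constant, at the best $\gamma$.
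- **Some clipping is free.** In (1), propensities are raised to $w(1+q(h))$, roughly $1/q(h)$, with no bias term. The regret is at most of order $\mathbb E_{\mathbb Q}\sqrt{(1+q)\ln^3(2+q)/n}$, whatever $K$ and the propensities are.
- **Independent logs cannot match this.** By Theorem 4.3, the obstacle applies to every estimator. For $K=2$ and $\alpha=3/2$, reuse improves $n^{-1/3}$ to $n^{-1/2}$, up to logarithms. For $K>4n^2$ and bounded density ratio, it improves a constant to $n^{-1/2}$.

**Note 1.** The removal of $K$ holds with high probability, but the better exponent requires averaging over the seed (Theorem 4.5). This parallels the Gibbs risk, which averages over the draw of a hypothesis. The free clipping helps only where $q(h)$ is below the inverse propensity, so it does not help against a point mass $\mathbb Q$. Reuse can also increase the variance of the total reward collected.

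The ingredients have precedents. Sampling candidates at several scales is standard in many-armed bandits (Li et al., 2018; Katz-Samuels and Jamieson, 2020; Zhao et al., 2023). Those algorithms shift trials toward good arms, which violates Assumption 1; the upper bound in Theorem 4.5 is a nonadaptive version of their idea. The index $J$ is due to Li and El Gamal (2018), and the exponent $\alpha-1$ governs approximate rejection sampling (Block and Polyanskiy, 2023). That a little information can be disproportionately useless goes back to Radner and Stiglitz (1984). To our knowledge, the optimization over time-invariant loggers, the threshold $3/2$ and the memory trade-off are new.

## 5 Conclusion

The propensities of a Gibbs logger do not determine how much can be learned from it. Its schedule of redraws changes both the dependence on the number of actions and the exponent of the sample size. We have determined this effect up to logarithms for every memory, and up to constants in the cases of Theorem 4.4. The exact logarithmic factors remain open for limited memory, at $\alpha=3/2$, and for small $K$ when $1<\alpha<3/2$.

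## A Appendix

**Theorem A.1 (Poisson functional representation; Li and El Gamal, 2018).** *Let $h_1,h_2,\ldots\sim\mathbb P$ be independent. Let $T_1<T_2<\cdots$ be an independent unit-rate Poisson process, and set $J=\arg\min_jT_j/q(h_j)$. Then $h_J\sim\mathbb Q$, and*
$$\mathbb E[J\mid h_J]\le1+q(h_J),\qquad\mathbb E[J^2\mid h_J]\le2(1+q(h_J))^2.$$

*Proof.* We recall their argument, which also gives the second moment. The points $(h_j,T_j/q(h_j))$ with $q(h_j)>0$ form a Poisson process of intensity $\mathbb Q\otimes dt$. Hence $h_J\sim\mathbb Q$, and $Z=T_J/q(h_J)$ is an independent standard exponential variable.

Given $(h_J,Z)$, the other points $(h_j,T_j)$ form a Poisson process of intensity $\mathbb P\otimes dt$ on $\{t>Zq(h)\}$. The number $J-1$ counts those with $t<Zq(h_J)$, so it is Poisson with mean at most $Zq(h_J)$. Now use $\mathbb EZ=1$ and $\mathbb EZ^2=2$. □

If $D_\alpha(\mathbb Q\|\mathbb P)\le\ln L$ and $0<a\le\min\{1,\alpha-1\}$, Jensen's inequality gives
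$$\mathbb EJ^a\le\mathbb E_{\mathbb Q}(1+q)^a\le2L^a.\tag2$$
The times $T_j$ are used only in the analysis. Given the list, $J$ is independent of the records.

**Theorem A.2 (Divergence decomposition; Lattimore and Szepesvári, 2020, Lemma 15.1).** *Suppose two single-context environments differ only in the reward law of one action, which is $\nu'$ in the first and $\nu$ in the second. For any logger, the KL divergence from the first law of the seed and records to the second is $\mathrm{KL}(\nu'\|\nu)$ times the expected number of trials of that action in the first environment.*

## B Detailed proofs

Each learner below assigns scores $S_a$ to finitely many policies $\pi_a$ and returns one with the largest score. It also gives score $0$ to an arbitrary fallback policy. For any random index $A$,
$$\mathbb EG(\hat\pi)\ge\mathbb ES_A-\sum_a\mathbb E\big(S_a-G(\pi_a)\big)_+.\tag3$$
The fallback adds nothing to the sum, and its score is at least $G(h)-1$ for every $h$.

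### B.1 Proof of Theorem 4.2

**The scores.** Given the list, the records are independent, with logging policy
$$\mu(x,k)=\Big(1-\sum_jw_j\Big)\pi_0(x,k)+\sum_jw_j\mathbb I\{h_j(x)=k\}.$$
Write $\mu_j(x)=\mu(x,h_j(x))\ge\max\{\pi_0(x,h_j(x))/2,\ w_j\}$. For $\gamma$ in the grid $\Gamma_j=\{2^iw_j/\sqrt n:i=0,1,\ldots\}\cap(0,1]$, give $h_j$ the score
$$S_{j,\gamma}=\hat G_{j,\gamma}-\frac{2\ln(1/w_j)}{\gamma n},\qquad\hat G_{j,\gamma}=\frac1n\sum_{i=1}^n\frac{y_i\mathbb I\{k_i=h_j(x_i)\}}{\mu(x_i,k_i)+\gamma}.$$
This is the implicit exploration estimator (Neu, 2015). Since $\hat G_{j,\gamma}\le1/\gamma$, only finitely many scores can be positive, and the others may be discarded.

**Overestimation.** For $y\in[0,1]$, we have $\gamma y/(\mu+\gamma)\le\ln(1+\gamma y/\mu)$. Given the list, it follows that
$$\mathbb E e^{n\gamma\hat G_{j,\gamma}}\le(1+\gamma G(h_j))^n\le e^{n\gamma G(h_j)}.$$
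Since $z_+\le e^z$, the sum in (3) is at most
$$\sum_j\sum_{\gamma\in\Gamma_j}\frac{w_j^2}{\gamma n}\le\sum_j\frac{2w_j}{\sqrt n}\le\frac1{\sqrt n}.$$

**Underestimation.** Let $f(\gamma)$ be the expression minimized in $\varepsilon(h_j,w_j)$. The bias of $\hat G_{j,\gamma}$ is at most $\mathbb E_x[\gamma/(\mu_j+\gamma)]$. Thus, given the list, $\mathbb ES_{j,\gamma}\ge G(h_j)-2f(\gamma)$.

The first term of $f$ is nondecreasing. Put $\gamma_0=w_j/\sqrt n$ and consider three ranges.

- If $\gamma_0\le\gamma\le1$, rounding $\gamma$ down to the grid at most doubles $f$.
- If $\gamma<\gamma_0$, then $f(\gamma_0)\le n^{-1/2}+\ln(1/w_j)/(\gamma_0n)\le2f(\gamma)$.
- If $\gamma>1$, then $f(\gamma)\ge1$, and the fallback suffices.

So some score has conditional mean at least $G(h_j)-4\varepsilon(h_j,w_j)$. Using it for $j=J$ in (3) gives
$$\mathbb ER(\hat\pi)\le R(\pi_{\mathbb Q})+4\,\mathbb E\varepsilon(h_J,w_J)+n^{-1/2}.$$

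**Removing $J$.** The function $\varepsilon(h,p)$ is nonincreasing in $p$. Because $\ln(1/p)\ge1$, it also satisfies $\varepsilon(h,p/s)\le s\,\varepsilon(h,p)$ for $s\ge1$.

Let $u=1+q(h_J)$. The definition of a schedule gives $w_J\ge w(u)/\max\{1,J^2/u^2\}$. By Theorem A.1,
$$\mathbb E[\varepsilon(h_J,w_J)\mid h_J]\le3\,\varepsilon(h_J,w(u)).$$
Finally, $\varepsilon\ge n^{-1/2}$, since $f(\gamma)\ge\gamma+1/(\gamma n)$ for $\gamma\le1$ and $f(\gamma)\ge1$ otherwise. The total constant is $4\cdot3+1=13$. □

### B.2 Upper bound in Theorem 4.3

The Rényi balls shrink as $\alpha$ grows, and $r_m$ does not depend on $\alpha\ge2$. We may therefore assume $\alpha\le2$.

**The logger.** Log the first $\lceil n/2\rceil$ rounds independently. Then, for each $j$, follow $h_j$ for
$$n_j=\min\Big\{m,\Big\lfloor\frac n{2j\ln(en)}\Big\rfloor\Big\}\tag4$$
consecutive rounds. These blocks use at most $n/2$ rounds. Log any remaining rounds independently. This logger is time-invariant and has memory $m$.

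**Scores from the blocks.** When $n_j\ge1$, score $h_j$ by its average reward in its block minus $\sqrt{\ln n/n_j}$. By Hoeffding's inequality, these scores contribute at most $1/n$ to the sum in (3). Given the list, either this score or the fallback has mean at least $G(h_j)-\sigma_j$, where
$$\sigma_j=\min\{1,\sqrt{\ln n/n_j}\}\lesssim\big(m^{-1/2}+(j/n)^\beta\big)\ln n.\tag5$$

Put $t=(KLm/n)^\theta$. If $t\ge1/2$, take $j=J$; then (2), (3) and (5) prove the claim.

**A score from the independent half.** If $t<1/2$, set $\tau=Lt^{-1/(\alpha-1)}$ and $B=2\sqrt{t\tau}$. We add one score, using the Hölder change of measure of Bégin et al. (2016) and Alquier and Guedj (2018).

Let $\hat G(h)$ be the unclipped importance sampling estimate from the first half. It is unbiased for $\mathbb P$-almost every $h$. Because the prior induces $\pi_0$,
$$\mathbb E\|\hat G-G\|_{L^2(\mathbb P)}^2\le\frac2n\,\mathbb E_x\mathbb E_{\mathbb P}\frac1{\pi_0(x,h(x))}\le\frac{2K}n.$$
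Let $S_0$ be the maximum of $\mathbb E_{\mathbb Q'}\hat G$ over posteriors with $\|d\mathbb Q'/d\mathbb P\|_{L^2(\mathbb P)}\le B$. Assign this score to a maximizing Gibbs policy. By Cauchy–Schwarz, it contributes at most $B\sqrt{2K/n}\le3t/\sqrt m$ to the sum in (3).

**Combining the scores.** Suppose $D_\alpha(\mathbb Q\|\mathbb P)\le\ln L$. Then
$$\mathbb Q(q>\tau)\le(L/\tau)^{\alpha-1}=t,\qquad\mathbb E_{\mathbb P}\big[q^2\mathbb I\{q\le\tau\}\big]\le\tau^{2-\alpha}L^{\alpha-1}=t\tau.$$
Thus $\mathbb Q'=\mathbb Q(\cdot\mid q\le\tau)$ is feasible, and $\mathbb ES_0\ge G(\pi_{\mathbb Q'})$.

In (3), choose $S_0$ when $q(h_J)\le\tau$. Otherwise choose the score that gives (5) for $j=J$. Since $S_0$ is independent of $h_J$, the regret is at most
$$\mathbb E\big[\sigma_J\mathbb I\{q(h_J)>\tau\}\big]+\frac{3t}{\sqrt m}+\frac1n\lesssim\Big(\frac t{\sqrt m}+\Big(\frac Ln\Big)^\beta\Big)\ln n.\qquad\square$$

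### B.3 Upper bounds in Theorem 4.4

**The case $1<\alpha<3/2$.** Put $M=n/\ln n$ and
$$w(u)=\frac{1-2\beta}{4M}\min\{(M/u)^{2\beta},(M/u)^2\}.$$
This is a schedule, as comparison of its sum with its integral over $(0,\infty)$ shows. By (1), $\varepsilon(h,w(u))\lesssim\min\{1,(u/M)^\beta\}$. Theorem 4.2 and (2) give regret $\lesssim(L/M)^\beta$.

**The case $\alpha=1$.** Use the same schedule with $1/4$ in place of $\beta$. Considering $u\le\sqrt M$ and $u>\sqrt M$ separately gives
$$\min\{1,(u/M)^{1/4}\}\lesssim\frac{1+\ln u}{\ln n}.$$
Apply Theorem 4.2 and $\mathbb E_{\mathbb Q}\ln(1+q)\le\ln(2L)$.

**The case $\alpha>3/2$.** Set $a=\min\{1,\alpha-1\}$ and $\eta=a+1/2$, so that $1<\eta<2a$ and $\eta\le3/2$. Let $\kappa=\min\{K,L\}$ and $s_j=\max\{1,j/L\}$, and define
$$w_j=\frac{\eta-1}{4Ls_j^\eta},\qquad b_j=\ln(e\kappa s_j),\qquad\sigma_j=\sqrt{\frac{b_j}{nw_j}}.$$
The weights sum to at most $\eta/4\le1/2$. Run the reuse logger with them. For each $j$ with $\sigma_j\le1$, give $h_j$ the score $S_j=\hat G_{j,0}-3\sigma_j$, in the notation of B.1.

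Condition on the list, and let $U_j=\mathbb E_x[w_j/\mu_j(x)]\le1$. Grouping the hypotheses by their action at $x$ shows that $\sum_jU_j\le K$.

The variable $Z_j=b_j(\hat G_{j,0}-G(h_j))/\sigma_j$ is a sum of $n$ independent centered terms. Each is at most $1$ and has variance at most $b_jU_j/n$. From $e^z\le1+z+z^2$ for $z\le1$, and then convexity,
$$\mathbb E(e^{Z_j}-1-Z_j)\le e^{b_jU_j}-1\le U_je^{b_j}.$$
For $b\ge1$ and all real $z$, we have $(z-3b)_+\le e^{-3b}(e^z-1-z)$. Hence the sum in (3) is at most
$$\sum_j\frac{\sigma_j}{b_j}U_je^{-2b_j}\lesssim\sqrt{\frac Ln}\ \frac1{\kappa^2}\sum_jU_js_j^{-5/4}\lesssim\sqrt{\frac Ln},$$
because the last sum is at most $\min\{K,5L\}$.

Use $S_J$ in (3), or the fallback if $\sigma_J>1$. The regret is $\lesssim\mathbb E\sigma_J+\sqrt{L/n}$. Since $\eta<2a$, we have $\sigma_j\lesssim s_j^a\sqrt{L\ln\kappa/n}$, and (2) gives $\mathbb Es_J^a\le3$. □

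### B.4 Lower bounds in Theorems 4.3 and 4.4

We use a single context, so that hypotheses are actions. A *default* action has prior mass at least $1/2$ and Bernoulli$(1/2)$ rewards. Each of $N$ *rare* actions is *good* or *bad*, with Bernoulli rewards of mean $1/2+\Delta$ or $1/2-\Delta$, where $\Delta\le1/4$. The KL divergence between these two laws is at most $16\Delta^2$. Any other action has zero prior mass and zero reward.

The point mass on the default action has density at most $2\le L/2$, so it is a competitor. Now consider a posterior with mass $t$ on rare actions, density at most $z$ there, and all remaining mass on the default action. It is a competitor if $z\le L$, or if
$$tz^{\alpha-1}\le(1-2^{1-\alpha})L^{\alpha-1}\quad(1<\alpha<\infty),\qquad t\ln z\le\ln(L/2)\quad(\alpha=1).\tag6$$
In these cases we call $(t,z)$ *admissible*.

**Lemma B.1.** *If $z\ge4$, $0<t\le1$ and $(t,z)$ is admissible, then*
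$$\mathfrak R_n\gtrsim t\min\Big\{1,\sqrt{z\ln\min\{K,z\}/n}\Big\}.$$

*Proof.* Take $N=\min\{K-1,\lfloor z/2\rfloor\}$ rare actions, each of prior mass $t/z$, and
$$\Delta=\min\Big\{\frac14,\sqrt{\frac{z\ln(2N)}{32n}}\Big\}.$$
First let all rare actions be bad. If the learner's expected total mass on them is at least $t/16$, its regret is at least $t\Delta/16$. Otherwise, some rare action receives expected mass $u<t/(16N)$.

Make only that action good, and let $v$ be its new expected mass. By Assumption 1, it is tried $nt/z$ times in expectation, however the logger adapts. Theorem A.2 and data processing bound the binary divergence:
$$\mathrm{kl}(v\|u)\le16\Delta^2nt/z\le(t/2)\ln(2N).$$
But $\mathrm{kl}(v\|u)\ge v\ln(v/(eu))$, which exceeds this bound if $v\ge t/2$. Hence $v<t/2$. The regret against the competitor with mass $t$ on the good action is then at least $t\Delta/2$. Finally, $\ln(2N)\ge\frac12\ln\min\{K,z\}$. □

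Apply the lemma with the following choices.

- For $\alpha>3/2$, take $t=1$ and $z=L$.
- For $1<\alpha\le3/2$, take $z=\max\{L,\ n/\ln\min\{K,n\}\}$ and $t=(1-2^{1-\alpha})(L/z)^{\alpha-1}$. Since $z\ge\sqrt n$, this gives $\mathfrak R_n\gtrsim\min\{1,\ L\ln\min\{K,n\}/n\}^{\alpha-1}$.
- For $\alpha=1$, take $z=n$ and $t=\ln(L/2)/\ln n$.

These prove the lower bounds of Theorem 4.4. They also show $\mathfrak R_m\ge\mathfrak R_n\gtrsim(L/n)^\beta$ for $\alpha>1$. The next lemma supplies the other term of $r_m$.

**Lemma B.2.** *For $\alpha>1$,*
$$\mathfrak R_m\gtrsim\frac{\min\{1,KLm/n\}^\theta}{\sqrt m\,\ln n}.$$

*Proof.* Take $N=\min\{K-1,n\}$ rare actions, each of prior mass $p/N$, where
$$p=\min\{1/L,\ Nm/n\}\ \text{ if }\alpha<2,\qquad p=1/L\ \text{ if }\alpha\ge2.$$
Let $t=c_\alpha(Lp)^\theta$. By (6), a constant $0<c_\alpha\le1/8$ makes $(t,8t/p)$ admissible. For $\alpha\ge2$, we take $c_\alpha=1/8$. Set
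$$\ell=\ln(32N/t),\qquad T=\lceil2np/N+m\ell\rceil,\qquad\Delta=\frac1{16\sqrt{T\ell}}.$$
Since $p\ge1/n$, we have $\ell\lesssim\ln n$.

Draw the environment by making each rare action good independently with probability $1/4$. With probability at least $1/8$, at least $N/8$ are good, and a competitor can spread mass $t$ uniformly over them. On average, the best competitor therefore earns at least $1/2+t\Delta/8$.

Given the seed and records, the odds that rare action $k$ is good are $\Lambda_k/3$, where
$$\Lambda_k=\Big(\frac{1+2\Delta}{1-2\Delta}\Big)^{d_k}$$
and $d_k$ is its number of successes minus its number of failures. The logger's own probabilities cancel in this ratio. If every $\Lambda_k\le3$, no action has posterior mean above $1/2$. Thus the learner earns on average at most $1/2+\Delta\Pr(\max_k\Lambda_k>3)$.

Fix an environment and a rare action $k$. Its number of trials $C_k$ is a sum of independent block counts in $[0,m]$, with total mean $np/N$. Hence $\mathbb Ee^{C_k/m}\le e^{2np/(Nm)}$, and $\Pr(C_k>T)\le e^{-\ell}$.

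Generate the successive rewards of action $k$ in advance. By Hoeffding's maximal inequality, with probability at least $1-e^{-\ell}$, successes minus failures stays below $2\Delta T+\sqrt{2T\ell}$ throughout the first $T$ of them. When this holds and $C_k\le T$,
$$\ln\Lambda_k\le8\Delta\big(2\Delta T+\sqrt{2T\ell}\big)<1<\ln3.$$
A union bound gives $\Pr(\max_k\Lambda_k>3)\le2Ne^{-\ell}=t/16$. The average regret is therefore at least $t\Delta/16$.

If $\alpha<2$, then $np/N\le m$, so $\Delta\gtrsim1/(\ell\sqrt m)$. If $\alpha\ge2$, then $t=1/8$ and $\Delta\gtrsim\ell^{-1}\min\{m^{-1/2},\sqrt{NL/n}\}$. Both cases give the claim. □

For the last statement of Theorem 4.3, use the same random environment with $N=4n^2$, $p=1/L$, $t=1/8$ and $\Delta=1/4$. The competitors have density at most $L$, so they qualify for every $\alpha$. An independent logger repeats a rare action with probability at most $n^2p^2/(2N)\le t/16$. Without a repetition, every $\Lambda_k\le3$. The regret is thus at least $t\Delta/16=1/512$. □

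### B.5 Proof of Theorem 4.5

**Upper bound.** It suffices to treat $\alpha\le2$. Use the logger (4) with $m=n$, and put $\ell=\ln(3n/\delta)$. When $n_j\ge1$, score $h_j$ by its average reward minus $\sqrt{\ell/(2n_j)}$. By Hoeffding's inequality, with probability at least $1-2\delta/3$,
$$G(\hat\pi)\ge G(h_j)-3\ell\sqrt{j/n}\qquad\text{for all }j.$$
Here we used $n_j\ge n/(4j\ell)$ when $n_j\ge1$. When $n_j=0$, the inequality is trivial.

For each integer $i\in[\ell,n]$, let $g_i$ be the largest number with $\mathbb P(G\ge g_i)\ge\ell/i$. With probability at least $1-\delta/3$, every such $i$ has some $j\le i$ with $G(h_j)\ge g_i$.

Assume both events hold, and let $u(h)=\mathbb P\{h':G(h')\ge G(h)\}$. Taking $i=\lceil\ell/u(h)\rceil\le2\ell/u(h)$ gives
$$G(h)-G(\hat\pi)\le\phi(h):=\min\Big\{1,\sqrt{\frac{18\ell^3}{n\,u(h)}}\Big\}.$$
If $i>n$ or $u(h)=0$, this holds because $\phi(h)=1$.

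Since $\mathbb P(u\le v)\le v$, integration gives $\mathbb E_{\mathbb P}\phi^{1/\theta}\le\mathbb E_{\mathbb P}\phi^2\le18\ell^4/n$. Hölder's inequality now yields
$$\mathbb E_{\mathbb Q}\phi\le\|q\|_{L^\alpha(\mathbb P)}\Big(\frac{18\ell^4}n\Big)^\theta=\Big(\frac{18e^{D_\alpha(\mathbb Q\|\mathbb P)}\ell^4}n\Big)^\theta.$$

**Lower bound.** Use the instance of B.4 with one rare action. Its prior mass is $p=1/n$ if $\alpha<2$, and $p=1/L$ otherwise. Take $t=c_\alpha(Lp)^\theta$ and $\Delta=1/(8\sqrt{np})$.

By Theorem A.2 and Pinsker's inequality, the laws of the observations in the good and bad environments are within total variation distance $1/2$. Giving the rare action mass at least $t/2$ costs at least $t\Delta/2$ when it is bad. Giving it less costs at least $t\Delta/2$ when it is good. One of these two errors has probability at least $1/4$, and $t\Delta\gtrsim(L/n)^\theta$. □
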